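# Restricted Eigenvalue from Incoherence, with Applications to Random Feature and Khatri–Rao Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Restricted Eigenvalue (RE) condition is the usual hypothesis behind error bounds for the Lasso. For designs with independent rows, it holds far beyond the range of the restricted isometry property. We prove a counterpart for designs with independent *columns*, assuming only that pairs of columns have small inner products.

The result follows from a theorem about a fixed matrix with $d$ unit columns and coherence $\mu$. Such a matrix can fail the RE condition at sparsity of order $1/\mu$. We show that if each column is kept with a fixed probability $\delta<1$, then the remaining matrix satisfies the RE condition, on all supports at once, up to sparsity of order $1/(\mu^2\log^2 d)$. The RE parameter is arbitrarily close to $1-\delta$, which is best possible. For $N$ independent columns the admissible sparsity is of order $1/(\mu^2\log N)$.

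A second theorem uses an averaged coherence. It shows that a $p^\ell\times N$ Khatri–Rao design of any fixed order $\ell\ge2$ recovers all $k$-sparse vectors when $k\log(eN/k)\lesssim p^\ell$, provided $p$ is at least polylogarithmic in $N$. This condition is optimal, and it removes the squared logarithm from the known scaling law for $\ell=2$.

## 1 Introduction

Many problems in statistics and machine learning ask for a sparse vector $\theta^\star$ given far fewer observations than unknowns. The basic model is
$$y=M\theta^\star+w, \tag{1}$$
with a design matrix $M\in\mathbb R^{n\times N}$, a noise vector $w$, and at most $k$ nonzero entries in $\theta^\star$. The Lasso is accurate in this model when $M$ satisfies the *restricted eigenvalue* (RE) condition of Bickel et al. (2009). For prediction and $\ell_1$-error, the weaker *compatibility* condition is enough. Both conditions bound $\|M\theta\|$ from below. Unlike the restricted isometry property (RIP), neither asks for an upper bound.

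When the rows of $M$ are independent, this difference has been exploited fully. In that case $\|M\theta\|^2$ is a sum of independent nonnegative terms, and its lower tail is light under very weak assumptions (Oliveira, 2016; Lecué and Mendelson, 2017).

In many designs it is the columns that are independent. A column may be a random feature evaluated on a fixed data set, or a tensor power of a data point. Then $\|M\theta\|^2$ has no such representation. The general results we know of for these designs proceed through RIP, and so they pay for an upper bound that the Lasso does not use. For Khatri–Rao designs the price is a logarithmic factor. For other designs it is a power of $n$.

One quantity that is easy to control for independent columns is the *coherence* $\mu$, the largest absolute inner product between two distinct normalized columns. It is often close to $n^{-1/2}$. By itself, coherence gives the RE condition only for $k\lesssim1/\mu$, and this cannot be improved for a general matrix. We therefore ask whether coherence together with independence of the columns is enough for $k$ close to $1/\mu^2$. We show that it is. Much less randomness already suffices: it is enough to delete a random fraction of the columns of a fixed matrix.

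**Informal Theorem** (see Theorem 2.1 and Corollaries 2.3 and 2.4). *Fix $\delta,\varepsilon\in(0,1)$. Let $X$ be any matrix with $d$ unit columns and coherence $\mu$, and keep each column independently with probability $\delta$. If $k\lesssim1/(\mu^2\log^2d)$, then with high probability*
$$\|X\theta\|^2\ge(1-\delta-\varepsilon)\|\theta\|^2$$
*for every $\theta$ that is supported on the kept columns and satisfies $\|\theta_{S^c}\|_1\le3\|\theta_S\|_1$ for some $|S|\le k$. For $N$ independent columns, the condition becomes $k\lesssim1/(\mu^2\log N)$.*

A union bound over the vectors that violate this inequality does not work directly. A set of $k$ columns survives with probability $\delta^k$, while there are $\binom dk$ such sets. Our proof shows that a violating vector is largely determined by a small sample of its own coordinates. This sample carries too little information to predict which columns were kept.

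**Features of the Result.** The hypothesis on $X$ can be checked in polynomial time, and the resulting design consists of unaltered columns of $X$. Sparsity, nonnegativity and fast multiplication are therefore preserved. Deleting one percent of the columns already gives a constant RE parameter.

The theorem is one-sided by necessity. There are matrices to which it applies with $k$ of order $n/\log^2n$, although RIP fails for the kept columns once $k\gg\sqrt n$. The constant $1-\delta$ is also optimal (Appendix B).

**Applications to Sparse Linear Regression.**

1. **Random features on fixed inputs.** Suppose that two independently drawn features have empirical correlation at most $\mu$ with high probability. Then the Lasso over $N$ random features has squared error $O(\sigma^2k\log N/n)$ for all $k\lesssim1/(\mu^2\log N)$, where $\sigma$ is the noise level (Proposition 3.1). The inputs need not be random, and the support may depend on the features.

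2. **Khatri–Rao designs.** Let the columns be $g_1^{\otimes\ell},\dots,g_N^{\otimes\ell}$, where the vectors $g_j\in\mathbb R^p$ have independent subgaussian entries. These designs arise when sparse weights are estimated from a covariance matrix or a higher moment tensor. We prove the compatibility condition for $k\log(eN/k)\lesssim p^\ell$ (Proposition 3.2). Up to a constant, no matrix with $p^\ell$ rows does better.

### 1.1 Related Work

**Independent Columns.** Adamczak et al. (2011) proved RIP for independent subexponential columns when $k\log^2(eN/k)\lesssim n$. Guédon et al. (2017) allowed heavier tails, at the cost of further logarithms or a power of $N/n$. Both papers assume tail bounds for the columns in every direction. We assume a bound only on the inner product of two independent columns.

For Khatri–Rao designs of order two, the best earlier condition we know of is $k\log^2(eN/k)\lesssim p^2$ (Fengler and Jung, 2019). A bound of this form determines the scaling law for covariance-based activity detection in Fengler et al. (2021). For random Fourier features on random inputs, Hashemi et al. (2023) used coherence and needed $n\gtrsim k^2$. Chen and Schaeffer (2021) proved RIP with $n$ nearly linear in $k$, using the independence of the inputs.

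**Starting from a Fixed Matrix.** The guarantee $k\lesssim1/\mu$ is classical (Donoho and Elad, 2003). Tropp (2008) and Candès and Plan (2009) go beyond it for a *random* support. Restricted invertibility (Bourgain and Tzafriri, 1987) selects a well-conditioned set of columns, which necessarily has at most $n$ elements. We keep a number of columns that can be far larger than $n$, and the conclusion covers all supports among them.

Rudelson and Zhou (2013) and Kasiviswanathan and Rudelson (2018) obtain the RE condition by multiplying a fixed matrix by dense random matrices. The second paper needs only a checkable condition on the stable rank. Particular deterministic matrices are known to have RIP beyond $k=\sqrt n$ (Bourgain et al., 2011), recently up to $k=n^{2/3-o(1)}$ (Kümmerle and Mixon, 2026). Our theorem uses randomness, but applies to every incoherent matrix.

**Techniques.** We sample coordinates by Maurey's empirical method, as do Rudelson and Vershynin (2008). Describing a bad configuration by a small part of itself is the idea behind hypergraph containers (Balogh et al., 2015; Saxton and Thomason, 2015). Conditioning on a few sampled coordinates is related to the work of Montanari (2008) and Raghavendra and Tan (2012). Lemma 2.6 bounds selection bias by entropy, in the manner of Russo and Zou (2016).

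To prove Theorem 2.5 we pair $Xv$ with a test vector built from the large coordinates of $v$, so that the other coordinates enter linearly. Kasiviswanathan and Rudelson (2018) use this device with a different test vector.

### 1.2 Preliminaries

**Notation.** We write $[d]=\{1,\dots,d\}$ and assume $d\ge2$. The standard basis vectors are $e_i$, and $\|\cdot\|$ is the Euclidean norm. For a vector $v$, the vector $v_S$ keeps the coordinates in $S$, and $|v|$ is the entrywise absolute value. The magnitudes of the coordinates in decreasing order are $v_1^*\ge v_2^*\ge\cdots$. We use the norm $\|v\|_{[k]}=(\sum_{j\le k}v_j^{*2})^{1/2}$. Treating the $k$ largest coordinates of $r$ separately gives
$$|\langle v,r\rangle|\le\big(\|v\|+\|v\|_1/\sqrt k\big)\|r\|_{[k]}. \tag{2}$$

Logarithms are natural unless a base is shown, and $\log_+=\max(\log,0)$. The letters $C,c$ denote positive constants, which are absolute unless stated otherwise. Appendix A lists the standard facts that we use.

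**RE, Compatibility and the Lasso.** Let $\mathbb C(S)=\{\theta:\|\theta_{S^c}\|_1\le3\|\theta_S\|_1\}$.

**Definition 1.** A matrix $M$ with $n$ rows satisfies the *RE condition* of order $k$ with parameter $\xi$ if $\|M\theta\|^2/n\ge\xi\|\theta\|^2$ for all $|S|\le k$ and $\theta\in\mathbb C(S)$. It satisfies the *compatibility condition* if the same holds with $\|\theta_S\|_1^2/k$ in place of $\|\theta\|^2$.

The RE condition implies compatibility with the same parameter.

**Theorem 1.1** (Bühlmann and van de Geer, 2011, Lemma 6.3 and Theorem 6.1). *In model (1), let $M$ satisfy the compatibility condition of order $k$ with parameter $\xi>0$. Let $\lambda>0$ be at least $4\|M^\top w\|_\infty/n$. Then every minimizer $\hat\theta$ of $\|y-M\theta\|^2/n+\lambda\|\theta\|_1$ has $\hat\theta-\theta^\star\in\mathbb C(\operatorname{supp}\theta^\star)$ and*
$$\|M(\hat\theta-\theta^\star)\|^2/n+\lambda\|\hat\theta-\theta^\star\|_1\le4\lambda^2k/\xi.$$

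Under the RE condition it follows that $\|\hat\theta-\theta^\star\|^2\le4\lambda^2k/\xi^2$.

## 2 Restricted Eigenvalue from Incoherence

In this section $X\in\mathbb R^{n\times d}$ is a fixed matrix with unit columns, and
$$H=X^\top X-I,\qquad \mu=\max_{i,i'}|H_{ii'}|.$$
The matrix $H$ has zero diagonal and satisfies $H\succeq-I$. We assume $\mu>0$, since otherwise all statements are trivial.

**Definition 2.** Let $\delta\in(0,1)$. A random set $\Omega\subseteq[d]$ is *$\delta$-spread* if $\Pr[S\subseteq\Omega]\le\delta^{|S|}$ for every $S\subseteq[d]$.

Keeping each index independently with probability $\delta$ gives a $\delta$-spread set. So does splitting $[d]$ into groups of size $1/\delta$ and choosing one index from each group, uniformly and independently.

**Theorem 2.1.** *Let $\Omega$ be $\delta$-spread, let $\varepsilon,\beta\in(0,1)$, and let $k\in[d]$. Suppose that*
$$\mu^2\,k\log(ed/k)\,\Gamma\le c\,\varepsilon^4,\qquad\text{where}\quad\Gamma=1+\frac{\log(d/\beta)}{\log(1+1/\delta)}. \tag{3}$$
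*Then, with probability at least $1-\beta$, every $k$-sparse $v$ supported in $\Omega$ satisfies*
$$\|Xv\|^2\ge(1-\delta-\varepsilon)\|v\|^2.$$

**Remark 2.2.** Take $\beta=1/d$. The factor $\Gamma$ is of order $\log d$ for fixed $\delta$, and it is bounded when $\delta$ is a fixed negative power of $d$. Appendix B shows that it cannot be dropped. We have not optimized the power of $\varepsilon$.

Let $X_\Omega$ be the submatrix formed by the columns in $\Omega$.

**Corollary 2.3.** *Suppose that (3) holds with $c\varepsilon^5$ on the right. Then, with probability at least $1-\beta$, the matrix $\sqrt n\,X_\Omega$ satisfies the RE condition of order $k$ with parameter $1-\delta-\varepsilon$.*

The passage from sparse vectors to the cone is standard, and is included in Appendix A. Independent columns are a special case, because an independent sample can be viewed as a random part of a larger one.

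**Corollary 2.4.** *Let $x_1,\dots,x_N$, $N\ge2$, be independent random unit vectors in $\mathbb R^n$, and let $(x_1',\dots,x_N')$ be an independent copy of this family. Let $\mu_0$ satisfy*
$$\Pr\big[|\langle x_i,x_j'\rangle|>\mu_0\big]\le N^{-5}\quad\text{for all }i,j\in[N].$$
*If $k\le N$, $\varepsilon\in(0,1)$ and $\mu_0^2k\log N\le c\varepsilon^5$, then with probability at least $1-1/N$ the matrix $\sqrt n\,[x_1,\dots,x_N]$ satisfies the RE condition of order $k$ with parameter $1-1/N-\varepsilon$.*

*Proof.* Form $X$ from $N$ independent copies of each $x_i$, so that $d=N^2$. By a union bound, its coherence is at most $\mu_0$ with probability at least $1-1/(2N)$. Condition on such an $X$, and choose one copy of each $x_i$ at random. Corollary 2.3 applies with $\delta=1/N$ and $\beta=1/(2N)$, because $\Gamma\le5$ and $\log(ed/k)\le4\log N$. Without the conditioning, the chosen columns have the law of $x_1,\dots,x_N$. ∎

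For many distributions, the largest inner product exceeds a typical one by logarithmic factors. Our second theorem avoids this loss. For $q\in[d]$, define the *averaged coherence*
$$\mu_q=\max_{|I|=|I'|=q}\Big(\frac1{q^2}\sum_{i\in I,\ i'\in I'}H_{ii'}^2\Big)^{1/2}.$$

**Theorem 2.5.** *Let $\Omega$ be $\delta$-spread with $\delta\le1/16$. Let $\varepsilon,\beta\in(0,1)$ and $k,q\in[d]$. Suppose that*
$$\mu_q^2\,k\log(ed/k)\Big(1+\frac{\log(ed/k)}{\log(1/\delta)}\Big)\le c\varepsilon^2\qquad\text{and}\qquad\mu\,q\log^4(d/\beta)\le c\varepsilon. \tag{4}$$
*Then, with probability at least $1-\beta$, every $v$ supported in $\Omega$ and every $|S|\le k$ satisfy*
$$\|v_S\|_1\le C\sqrt k\,\|Xv\|+\varepsilon\|v\|_1. \tag{5}$$

On $\mathbb C(S)$ we have $\|v\|_1\le4\|v_S\|_1$. Hence (5) with $\varepsilon=1/8$ gives the compatibility condition for $\sqrt n\,X_\Omega$ with a constant parameter. Under (4) the RE parameter can tend to zero (Appendix B).

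**Idea of the Proofs.** Let $v$ be a sparse vector supported in $\Omega$. The entries of $H$ are small, so a small random sample of the coordinates of $v$ determines $Hv$ approximately. From the sample alone we construct a vector $u$ with $Hu\approx Hv$. The sample says little about $\Omega$, so only about a $\delta$ fraction of the mass of $u$ lies in $\Omega$.

For Theorem 2.1, we take $u$ to be a conditional expectation of $v$ given the sample. This makes $\|u\|^2$ at most about $\delta\|v\|^2$. Since $H\succeq-I$,
$$\langle v,Hv\rangle\approx\langle u,Hu\rangle\ge-\|u\|^2,$$
which is the desired bound.

The difficulty is that $v$ may have coordinates of many sizes. A sample that describes the small coordinates has enough entropy to locate the few large ones. We therefore cut $v$ into horizontal layers, sample from the top layer down, and predict each layer from the earlier samples only. The layers produce the exact constant $\delta$. The prediction errors form a martingale, so no factor is lost in adding them up.

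For Theorem 2.5 we can treat one layer at a time, and a point of a fixed net plays the role of $u$.

### 2.1 Proof of Theorem 2.1

Section 2.1.1 proves three general estimates. Section 2.1.2 constructs the vector $u$ and establishes its two properties. Section 2.1.3 combines them.

#### 2.1.1 Entropy and Martingale Preliminaries

Write $\operatorname{Ent}(Y)$ for the Shannon entropy of a random variable $Y$ with finitely many values.

**Lemma 2.6.** *Let $\Omega$ be $\delta$-spread, and condition it on an event of probability at least $\beta$. Let $Y$ have any joint law with the conditioned set $\Omega$, and let $g=g(Y)\in[0,1]^d$. Then, for every $\gamma>0$,*
$$\mathbb E\|g_\Omega\|_1\le\delta e^\gamma\,\mathbb E\|g\|_1+\frac{\operatorname{Ent}(Y)+\log(1/\beta)}{\gamma}.$$

*Proof.* First take a fixed $g$ and the unconditioned law of $\Omega$. Expanding the product and using Definition 2,
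$$\mathbb E\,e^{\gamma\|g_\Omega\|_1}=\mathbb E\prod_i\big(1+\mathbf 1_{\{i\in\Omega\}}(e^{\gamma g_i}-1)\big)\le\prod_i\big(1+\delta(e^{\gamma g_i}-1)\big)\le\exp(\delta\gamma e^\gamma\|g\|_1).$$
Conditioning on the event, and then on $Y=y$, multiplies the probability of any value of $\Omega$ by at most $1/(\beta\Pr[Y=y])$. Jensen's inequality therefore gives
$$\gamma\,\mathbb E\big[\|g_\Omega\|_1\mid Y=y\big]\le\delta\gamma e^\gamma\|g(y)\|_1+\log\frac1{\beta\Pr[Y=y]}.$$
Average over $y$. ∎

**Lemma 2.7.** *Let $\zeta_1,\dots,\zeta_m\ge0$ satisfy $\sum_j\zeta_j\le B$ almost surely. Let $\mathcal G_1\subseteq\dots\subseteq\mathcal G_m$ be $\sigma$-fields, and put $\bar\zeta_j=\mathbb E[\zeta_j\mid\mathcal G_j]$. Then $\mathbb E(\sum_j\bar\zeta_j)^2\le2B^2$.*

*Proof.* For $j'\ge j$ we have $\mathbb E\,\bar\zeta_j\bar\zeta_{j'}=\mathbb E\,\bar\zeta_j\zeta_{j'}$. Hence
$$\mathbb E\Big(\sum_j\bar\zeta_j\Big)^2\le2\sum_j\mathbb E\Big[\bar\zeta_j\sum_{j'\ge j}\zeta_{j'}\Big]\le2B\sum_j\mathbb E\,\bar\zeta_j\le2B^2.\qquad∎$$

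**Lemma 2.8.** *Let $(Y_j)$ be a finite sequence adapted to a filtration, with values in $\{0,\pm e_1,\dots,\pm e_d\}$. Let $b>0$ and $b_j\in[0,b]$ be deterministic. Put*
$$W=\sum_jb_j\big(Y_j-\mathbb E[Y_j\mid\mathrm{past}]\big),\qquad V=\sum_jb_j^2\Pr[Y_j\ne0\mid\mathrm{past}].$$
*Then, with $t=\log(ed/k)$,*
$$\big(\mathbb E\|HW\|_{[k]}^2\big)^{1/2}\le\mu\sqrt k\,\Big(\frac{(\mathbb EV^2)^{1/2}}{2b}+4bt\Big).$$

*Proof.* Each coordinate $(HW)_i$ is a sum of martingale differences bounded by $2\mu b$. Their conditional variances add up to at most $\mu^2V$. Let $\rho=1/(2\mu b)$. Applying the inequality $e^a\le1+a+a^2$, valid for $|a|\le1$, at each step gives
$$\mathbb E\exp\big(\pm\rho(HW)_i-\rho^2\mu^2V\big)\le1.$$
So the variable $Z_i=\max(\rho|(HW)_i|-\rho^2\mu^2V,\,0)$ satisfies $\Pr[Z_i>a]\le2e^{-a}$ for $a\ge0$. As $de^{-t}=k/e$ and $t\ge1$,
$$\mathbb E\|Z\|_{[k]}^2\le kt^2+\sum_i\mathbb E\max(Z_i^2-t^2,0)\le kt^2+4d(t+1)e^{-t}\le4kt^2.$$
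Finally, $|(HW)_i|\le\mu V/(2b)+2\mu bZ_i$, and the triangle inequality gives the claim. ∎

#### 2.1.2 Bounds for the Predicted Vector

Set
$$t=\log(ed/k),\qquad\phi=\frac{\varepsilon^2}{48\,\Gamma},\qquad h=\sqrt{\phi/t},\qquad\eta=\mu\sqrt{kt/\phi}.$$
In this section we assume $k\ge t/\phi$, so that $k^{-1/2}\le h\le1$. The set $\Omega$ is conditioned on an event of probability at least $\beta$, and $v=v(\Omega)$ is a $k$-sparse unit vector supported in $\Omega$. All expectations refer to this conditioned law and to the sampling described next.

**Layers.** Let $T=k^2$ and $J=\lfloor hT\rfloor$. For $j\in[J]$, define $f_j\in\{0,\pm1\}^d$ by
$$f_j(i)=\operatorname{sign}(v_i)\,\mathbf 1_{\{|v_i|\ge j/T\}}.$$
Put $s_j=\|f_j\|_1$ and $z=T^{-1}\sum_jf_j$. Then $|z_i|\le|v_i|$ for all $i$. Since $\sum_{j\le m}(2j-1)=m^2$, we get
$$\frac1T\sum_js_j=\|z\|_1\le\sqrt k,\qquad\frac1{T^2}\sum_j(2j-1)s_j=\|z\|^2\le1. \tag{6}$$
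Also $|z_i|\ge\min(|v_i|,h)-1/T$ and $|v_i|-h\le v_i^2/(4h)$. Therefore
$$\|v-z\|_1\le\frac1{4h}+\frac kT\le\frac2h. \tag{7}$$

**Samples.** Let
$$b_j=\phi^{-1}\max(j/T,\,k^{-1/2}),\qquad p_j=\frac{s_j}{Tb_j}.$$
Note that $b_j\le h/\phi$, that $p_j\le\phi s_j/j$, and that $p_j\le1$.

Given $\Omega$, draw $Y_J,Y_{J-1},\dots,Y_1$ independently as follows. With probability $p_j$, choose $i$ uniformly from the support of $f_j$ and set $Y_j=f_j(i)e_i$. Otherwise set $Y_j=0$. Then
$$\mathbb E[b_jY_j\mid\Omega]=f_j/T. \tag{8}$$

**Prediction.** Let $\mathcal G_j$ be generated by the samples $(Y_{j'})_{j'>j}$ from the higher layers. These $\sigma$-fields increase as $j$ decreases. Define
$$u_j=\mathbb E[f_j\mid\mathcal G_j],\qquad u=\frac1T\sum_{j\le J}u_j.$$

The first property of $u$ is that it is short.

**Lemma 2.9.** $\mathbb E\|u\|^2\le\delta+3\varepsilon/4$.

*Proof.* Put $g_j=\mathbb E[\,|f_j|\mid\mathcal G_j]\in[0,1]^d$. If $j'\le j$, then $u_j$ is $\mathcal G_{j'}$-measurable. The vector $f_{j'}$ is supported in $\Omega$ and has entries bounded by one. Hence
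$$\mathbb E\langle u_j,u_{j'}\rangle=\mathbb E\langle u_j,f_{j'}\rangle\le\mathbb E\|(g_j)_\Omega\|_1.$$
There are $2j-1$ ordered pairs of layers whose larger index is $j$, so
$$\mathbb E\|u\|^2\le\frac1{T^2}\sum_{j\le J}(2j-1)\,\mathbb E\|(g_j)_\Omega\|_1. \tag{9}$$

Next we bound the entropy of the samples. There are at most $(2dT)^m$ sample sequences with $m$ nonzero terms. Give each of them the weight $2^{-m-1}(2dT)^{-m}$. The weights sum to at most one, so the entropy is at most the expected logarithm of the inverse weight. As $4dT\le d^5$, this gives
$$\operatorname{Ent}\big((Y_{j'})_{j'>j}\big)\le\log2+5\log d\sum_{j'>j}\mathbb E\,p_{j'}.$$
The resulting weighted sums satisfy, by (6),
$$\frac1{T^2}\sum_{j\le J}(2j-1)\le h^2\le\phi,$$
$$\frac1{T^2}\sum_{j\le J}(2j-1)\sum_{j'>j}p_{j'}\le\frac1{T^2}\sum_jj^2p_j\le\frac{\phi}{T^2}\sum_jj\,s_j\le\phi.$$

Apply Lemma 2.6 to each term of (9), with $\gamma=\log(1+\varepsilon/(2\delta))$. Then $\delta e^\gamma=\delta+\varepsilon/2$, and $\gamma\ge(\varepsilon/2)\log(1+1/\delta)$ by concavity. Using $\mathbb E\|g_j\|_1=\mathbb E s_j$ and (6), we obtain
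$$\mathbb E\|u\|^2\le\delta+\frac\varepsilon2+\frac{\phi\,(\log(2/\beta)+5\log d)}{\gamma}\le\delta+\frac\varepsilon2+\frac{12\,\phi\,\Gamma}{\varepsilon}=\delta+\frac{3\varepsilon}4.\qquad∎$$

The second property is that $Hu$ is close to $Hv$.

**Lemma 2.10.** *We have $\mathbb E\|u\|_1^2\le2k$ and $\big(\mathbb E\|H(v-u)\|_{[k]}^2\big)^{1/2}\le14\,\eta$.*

*Proof.* Since $\|u\|_1\le\sum_j\mathbb E[s_j/T\mid\mathcal G_j]$, the first bound follows from (6) and Lemma 2.7.

For the second bound, let $\hat z=\sum_jb_jY_j$ and write
$$v-u=(v-z)-(\hat z-z)+(\hat z-u).$$
By (7), we have $\|H(v-z)\|_{[k]}\le2\mu\sqrt k/h=2\eta$.

The other two terms have the form of $W$ in Lemma 2.8, with $j$ running from $J$ down to $1$. For $\hat z-z$, the past consists of $\Omega$ and the earlier samples, and we use (8). For $\hat z-u$, the past is $\mathcal G_j$, and (8) gives $\mathbb E[b_jY_j\mid\mathcal G_j]=u_j/T$. By (6),
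$$\sum_jb_j^2p_j=\frac1T\sum_jb_js_j\le\frac1\phi\Big(\frac1{T^2}\sum_jj\,s_j+\frac1{T\sqrt k}\sum_js_j\Big)\le\frac2\phi.$$
In the first case this sum is $V$. In the second case $V=\sum_j\mathbb E[b_j^2p_j\mid\mathcal G_j]$, and Lemma 2.7 applies. In both cases $(\mathbb EV^2)^{1/2}\le2\sqrt2/\phi$.

Lemma 2.8 with $b=h/\phi=1/\sqrt{\phi t}$ now bounds the contribution of each of the two terms by $(\sqrt2+4)\eta\le6\eta$. ∎

#### 2.1.3 Finishing the Proof of Theorem 2.1

We may assume $\delta+\varepsilon<1$. If $c$ is small enough, (3) gives $\eta\le\varepsilon/252$. If $k<t/\phi$, then every $k$-sparse unit vector has $|\langle v,Hv\rangle|\le\mu k\le\eta$, and we are done. So assume $k\ge t/\phi$.

Suppose that the conclusion fails with probability greater than $\beta$, and condition on its failure. For each remaining value of $\Omega$, choose a $k$-sparse unit vector $v$ supported in $\Omega$ with
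$$\langle v,Hv\rangle<-(\delta+\varepsilon). \tag{10}$$
Construct $u$ as above. Since $H$ is symmetric and $H\succeq-I$,
$$\langle v,Hv\rangle=\langle u,Hu\rangle+\langle v+u,H(v-u)\rangle\ge-\|u\|^2-|\langle v+u,H(v-u)\rangle|.$$

By Lemmas 2.9 and 2.10, the random variable $\|v+u\|+\|v+u\|_1/\sqrt k$ has $L_2$-norm at most $3+\sqrt2<4.5$. By (2), the Cauchy–Schwarz inequality and Lemma 2.10,
$$\mathbb E|\langle v+u,H(v-u)\rangle|\le63\,\eta\le\varepsilon/4.$$
Together with Lemma 2.9, this gives $\mathbb E\langle v,Hv\rangle\ge-(\delta+\varepsilon)$, contradicting (10). ∎

### 2.2 Proof of Theorem 2.5

We may assume that $k$ is a power of two. Indeed, rounding $k$ down and halving $\varepsilon$ affects only the constants in (4) and (5). Below, $s$ ranges over $1,2,4,\dots,k$. Put
$$a_s=1+\log_2(k/s),\qquad t_j=\log(ed/j)\quad(j\in[d]),\qquad\Gamma_s=1+\frac{t_s}{\log(1/\delta)}.$$
Let $\mathcal F_s$ be the set of vectors in $\{0,\pm1\}^d$ with exactly $s$ nonzero entries.

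#### 2.2.1 A Net That Mostly Avoids $\Omega$

**Lemma 2.11.** *Under (4), there are deterministic sets $\mathcal N_s\subseteq\mathcal F_s\cup\{0\}$ and numbers $\eta_s\ge0$, with $\sum_sa_s\eta_s\le\varepsilon/2$, that have the following properties.*

*(a) For each $f\in\mathcal F_s$ there is $f'\in\mathcal N_s$ such that $r=H(f-f')$ satisfies $r_j^*\le\eta_s(1+\log_+(k/j))$ for all $j$.*

*(b) With probability at least $1-\beta$, for every $s$, every $f'\in\mathcal N_s$ has at most $s/2$ nonzero entries in $\Omega$.*

*Proof.* We choose a small constant $c_0$, then a large constant $C_0$, and finally the constant $c$ in (4). Let $s_0=C_0\,q\log(d/\beta)$. For $s\le s_0$, take $\mathcal N_s=\{0\}$ and $\eta_s=\mu s$. Both properties are then immediate. Now let $s>s_0$.

*Step 1: a label for each $f\in\mathcal F_s$.* Define the set of exceptional rows
$$B=\Big\{i:\sum_{i'\in\operatorname{supp}f}H_{ii'}^2>s\mu_q^2\Big\}.$$
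Then $|B|<q$. Otherwise, take $q$ rows from $B$ and average over the $q$-element subsets of $\operatorname{supp}f$. One of the resulting submatrices would contradict the definition of $\mu_q$.

Let $m=\lceil c_0s/\Gamma_s\rceil$. Since $\Gamma_s\le C\log d$ and $s>s_0$, we have $m\le2c_0s/\Gamma_s\le s$. Draw $i_1,\dots,i_m$ independently and uniformly from $\operatorname{supp}f$, and put
$$\hat f=\frac sm\sum_{l\le m}f(i_l)\,e_{i_l}.$$
For $i\notin B$, the coordinate $(H(f-\hat f))_i$ is a sum of independent centered terms. They are bounded by $2\mu s/m$ and have total variance at most $s^2\mu_q^2/m$. By Bernstein's inequality, for all $a\ge0$,
$$\Pr\big[|(H(f-\hat f))_i|>\Psi(a)\big]\le2e^{-a},\qquad\Psi(a)=C\big(\mu_q\sqrt{s\Gamma_sa}+\mu\Gamma_sa\big).$$

Thus $Z_i=\Psi^{-1}(|(H(f-\hat f))_i|)$ satisfies $\mathbb Ee^{Z_i/2}\le3$. Fix a realization of $\hat f$ with $\sum_{i\notin B}e^{Z_i/2}\le3d$. For this realization, the $j$th largest $Z_i$ is at most $2\log(3d/j)\le3t_j$. Hence
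$$\big((H(f-\hat f))_{B^c}\big)_j^*\le\Psi(3t_j)\quad\text{for all }j. \tag{11}$$

The *label* of $f$ consists of $\hat f$, the set $B$, and the integers $\lfloor(Hf)_i/\mu\rfloor\in[-s,s]$ for $i\in B$. Let $\mathcal N_s$ contain one member of $\mathcal F_s$ for each label that occurs.

*Step 2: approximation.* Let $f$ and $f'$ have the same label, and put $r=H(f-f')$. On $B$ we have $|r_i|\le\mu$. Off $B$ we use (11) for both vectors. This gives
$$r_j^*\le\mu+2\Psi(3t_{\lceil j/2\rceil})\le\mu+2\Psi(6t_j).$$
We have $t_j\le t_k(1+\log_+(k/j))$ and $\Gamma_s\le a_s\Gamma_k$. Both $t_j$ and $\Gamma_s$ are also at most $C\log d$. So (a) holds with
$$\eta_s=C\mu_q\sqrt{k\,t_k\Gamma_k}\,\sqrt{a_ss/k}+C\mu\log^2d.$$
The sum $\sum_sa_s^{3/2}\sqrt{s/k}$ is bounded by an absolute constant. Including the sizes $s\le s_0$, we get
$$\sum_sa_s\eta_s\le C\mu_q\sqrt{k\,t_k\Gamma_k}+C\mu\log^4d+C\mu s_0\log d.$$
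By (4), this is at most $\varepsilon/2$ when $c$ is small.

*Step 3: counting.* The vector $\hat f$ is determined by a multiset of $m$ signed indices, so it takes at most $(3ed/m)^m$ values. Using $t_s/\Gamma_s\le\log(1/\delta)$ and $\log(1/\delta)\ge1$,
$$m\log\frac{3ed}m\le\frac{2c_0s}{\Gamma_s}\Big(t_s+\log\frac{3\Gamma_s}{c_0}\Big)\le2c_0\Big(2+\log\frac3{c_0}\Big)s\log\frac1\delta\le\frac s{16}\log\frac1\delta.$$
The rest of the label takes at most $(4d^2)^q\le\delta^{-s/16}$ values, because $s>s_0$. Hence $|\mathcal N_s|\le\delta^{-s/8}$.

A fixed set of size $s$ has at least $s/2$ elements in $\Omega$ with probability at most $2^s\delta^{s/2}\le\delta^{s/4}$. So (b) fails with probability at most $\sum_{s>s_0}\delta^{s/8}\le\beta$. ∎

#### 2.2.2 Finishing the Proof of Theorem 2.5: Test Vectors

Assume that the event in Lemma 2.11(b) occurs, and let $v$ be supported in $\Omega$. Put
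$$\Delta_s=\sum_{s/2<j\le s}v_j^*,\qquad R=\sum_sa_s\Delta_s.$$
Fix $s$. Let $f\in\mathcal F_s$ carry the signs of the $s$ largest coordinates of $v$, with arbitrary signs where $v$ vanishes. Take $f'$ and $r$ from Lemma 2.11(a). Our test vector is $X(f-f')$.

At most $s/2$ entries of $f'$ meet the support of $v$, so $\langle v,f'\rangle\le\sum_{j\le s/2}v_j^*$. Hence
$$\Delta_s\le\langle v,f-f'\rangle=\langle Xv,X(f-f')\rangle-\langle v,r\rangle. \tag{12}$$

We bound the two terms on the right. Since $\sum_{j\le s}(1+\log(k/j))\le2a_ss$ and $a_s\eta_s\le1$,
$$\|X(f-f')\|^2=\|f-f'\|^2+\langle f-f',r\rangle\le4s+2\sum_{j\le s}r_j^*\le8s.$$
For every power of two $s'\le k$ and every $j\in(s'/2,s']$, we have $\log(k/j)\le a_{s'}$. Therefore
$$|\langle v,r\rangle|\le\sum_jv_j^*r_j^*\le\eta_s(\|v\|_1+R).$$

So (12) gives $\Delta_s\le3\sqrt s\,\|Xv\|+\eta_s(\|v\|_1+R)$. Multiplying by $a_s$ and summing over $s$,
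$$R\le C\sqrt k\,\|Xv\|+\frac\varepsilon2(\|v\|_1+R).$$
Thus $R\le2C\sqrt k\,\|Xv\|+\varepsilon\|v\|_1$. Since $\|v_S\|_1\le R$ whenever $|S|\le k$, this proves (5). ∎

## 3 Applications to Sparse Linear Regression

In both applications the noise $w$ is independent of the design. Its entries are independent and centered, with subgaussian norm at most $\sigma$. If the columns of $M$ have norm $O(\sqrt n)$, then
$$\lambda=C\sigma\sqrt{\log N/n} \tag{13}$$
meets the requirement of Theorem 1.1 with probability at least $1-1/N$. This event does not depend on $\theta^\star$.

### 3.1 Application 1: Random Features on Fixed Inputs

Fix inputs $z_1,\dots,z_n$ and a feature map $\varphi(z,\omega)$. Let $x(\omega)$ be the unit vector in the direction of $(\varphi(z_i,\omega))_{i\le n}$, which we assume is nonzero. Draw $\omega_1,\dots,\omega_N$ independently from a common distribution, and let $M$ have the columns $\sqrt n\,x(\omega_j)$.

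**Proposition 3.1.** *Let $N\ge4$, and suppose that $\Pr[|\langle x(\omega_1),x(\omega_2)\rangle|>\mu_0]\le N^{-5}$. Let $k\le N$ satisfy $\mu_0^2k\log N\le c$. Then, with probability at least $1-2/N$, for all $k$-sparse $\theta^\star$ the Lasso with parameter (13) satisfies*
$$\|\hat\theta-\theta^\star\|^2+\frac1n\|M(\hat\theta-\theta^\star)\|^2\le C\,\frac{\sigma^2k\log N}n.$$

*Proof.* Corollary 2.4 with $\varepsilon=1/4$ gives the RE condition with parameter $1/2$. Apply Theorem 1.1. ∎

For an example, let $n$ be an odd prime and let $2\le D\le\sqrt n/2$. Take the inputs $z_i=(i,i^2,\dots,i^D)$ and the Fourier features $\varphi(z,\omega)=\cos(2\pi\langle\omega,z\rangle/n)$, with $\omega$ uniform on $\mathbb Z_n^D$.

By Weil's bound, each unnormalized column has squared norm at least $n/4$. Two such columns have inner product at most $D\sqrt n$ in absolute value, unless $\omega_1=\pm\omega_2$. So for $N\le n^{D/6}$ we may take $\mu_0=4D/\sqrt n$. For fixed $D$, the proposition allows $k$ of order $n/\log N$. The classical coherence argument allows only order $\sqrt n$.

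### 3.2 Application 2: Khatri–Rao Designs

Fix $\ell\ge2$. Let $g_j^{(a)}\in\mathbb R^p$, for $j\in[N]$ and $a\in[\ell]$, have jointly independent entries with mean zero, variance one and subgaussian norm at most $K$. We consider two designs with $n=p^\ell$ rows:

- the *product design*, with columns $g_j^{(1)}\otimes\dots\otimes g_j^{(\ell)}$;
- the *power design*, with columns $(g_j^{(1)})^{\otimes\ell}$.

In this section constants may depend on $\ell$ and $K$.

**Proposition 3.2.** *Let $M$ be either design, with $N\ge3$ and $p\ge C\log^{\ell+5}N$. Let $k\in[N]$ satisfy*
$$k\log(eN/k)\le c\,p^\ell. \tag{14}$$
*Then, with probability at least $1-1/N$, all $v\in\mathbb R^N$ and all $|S|\le k$ satisfy*
$$\|v_S\|_1\le C\sqrt{k/n}\,\|Mv\|+\tfrac18\|v\|_1. \tag{15}$$

By (15), a nonzero vector in the kernel of $M$ has less than half of its $\ell_1$-norm on any $k$ coordinates. So $\ell_1$-minimization recovers every $k$-sparse vector from noiseless data. This is impossible for any matrix unless $n\gtrsim k\log(eN/k)$ (Foucart and Rauhut, 2013, Theorem 10.11). Hence (14) is optimal up to its constant.

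The inequality (15) also gives compatibility with a constant parameter. By Theorem 1.1, with probability $1-O(1/N)$ the Lasso with parameter (13) satisfies
$$\frac1n\|M(\hat\theta-\theta^\star)\|^2\le C\,\frac{\sigma^2k\log N}n,\qquad\|\hat\theta-\theta^\star\|_1\le C\sigma k\sqrt{\frac{\log N}n}.$$

The proof rests on an estimate of the averaged coherence.

**Lemma 3.3.** *Consider a product design with $d$ columns. Let $q=\min(d,\lceil\log^\ell d\rceil)$, and suppose that $p\ge Cq\log d$. With probability at least $1-1/d$, all column norms lie in $[\sqrt n/2,\,2\sqrt n]$, and the matrix of normalized columns satisfies*
$$\mu\le C(\log d/p)^{\ell/2},\qquad\mu_q\le Cp^{-\ell/2}.$$

*Proof.* Fix one factor $a\in[\ell]$ and write $g_i=g_i^{(a)}$. Put $G_{ii'}=\langle g_i,g_{i'}\rangle/\sqrt p$ for $i\ne i'$, and $G_{ii}=0$. By the subgaussian estimates in Appendix A and union bounds, the following hold together with probability at least $1-1/(2\ell d)$:

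1. $\|g_i\|^2/p\in[2^{-2/\ell},2^{2/\ell}]$ for all $i$.
2. $G_{ii'}^2\le C\log d$ for all $i,i'$.
3. Every matrix formed by at most $q$ of the vectors $g_i$ has operator norm at most $C\sqrt p$.

Let $I,I'$ be disjoint sets of size at most $q$. Condition on the vectors indexed by $I'$, and suppose that they satisfy the bound in item 3. Regard the submatrix $G_{I,I'}$ as a vector $Z$ with at most $q^2$ coordinates. Its inner product with any fixed unit vector is a linear form in the entries of $(g_i)_{i\in I}$, with coefficient norm at most $C$. So this inner product is subgaussian with bounded norm.

The $j$-sparse unit vectors have $1/2$-nets, one for each support, of total size at most $(5eq^2/j)^j$. Take a union bound over these nets, over $j$, and over the at most $(d+1)^{2q}$ pairs $I,I'$. Outside a further event of probability $1/(2\ell d)$, we get for all $I$, $I'$ and $j$ that
$$j\,Z_j^{*2}\le\|Z\|_{[j]}^2\le C\big(j\log(eq^2/j)+q\log d\big).$$
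Use item 2 for $j\le q$, and the last inequality for $j>q$. Since $\ell\ge2$ and $\log^\ell d\le Cq$,
$$\sum_jZ_j^{*2\ell}\le Cq\log^\ell d+C\sum_{q<j\le q^2}\Big(\log^\ell\frac{eq^2}j+\Big(\frac{q\log d}j\Big)^\ell\Big)\le Cq^2.$$

Now let $I,I'$ be arbitrary sets of size $q$. Color the indices red or blue at random, and keep the red part of $I$ and the blue part of $I'$. These parts are disjoint, and each off-diagonal pair is kept with probability $1/4$. Hence $\sum_{i\in I,\,i'\in I'}G_{ii'}^{2\ell}\le4Cq^2$.

With probability at least $1-1/d$, these bounds hold for the matrices $G^{(a)}$ of all $\ell$ factors. Item 1 gives the column norms. Together with the inequality of arithmetic and geometric means, it also gives
$$H_{ii'}^2\le\frac{16}{p^\ell}\prod_a\big(G^{(a)}_{ii'}\big)^2\le\frac{16}{\ell\,p^\ell}\sum_a\big(G^{(a)}_{ii'}\big)^{2\ell}.$$
The bounds on $\mu$ and $\mu_q$ follow. ∎

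*Proof of Proposition 3.2.* Split $[p]$ into $\ell$ disjoint blocks of size $\lfloor p/\ell\rfloor$, discarding any remainder. In the power design, consider the rows whose $a$th index lies in the $a$th block for every $a$. They form a product design in dimension $\lfloor p/\ell\rfloor$. Deleting rows can only decrease $\|Mv\|$, so it suffices to treat the product design.

Let $L=16\lceil N/k\rceil$ and $d=NL\le32N^2$. Draw a product design with $d$ columns, split the columns into $N$ groups of size $L$, and choose one column from each group at random. The chosen columns have the law of $M$. Their index set is $\delta$-spread with $\delta=1/L$.

Condition on the event of Lemma 3.3, and let $X$ be the matrix of the $d$ normalized columns. We check (4) with $\varepsilon=1/32$ and $\beta=1/(2N)$. We have
$$\log(ed/k)\le2\log L\le C\log(eN/k),$$
so the first condition follows from (14). For the second condition,
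$$\mu\,q\log^4(d/\beta)\le C\Big(\frac{\log^{3+8/\ell}N}p\Big)^{\ell/2}.$$
This is small, because $3+8/\ell\le\ell+5$.

Apply (5) to the vector whose coordinates on the chosen columns are $v_j\|Me_j\|/\sqrt n$. The rescaling factors lie in $[1/2,2]$, which gives (15). The total failure probability is at most $1/d+1/(2N)\le1/N$. ∎

## References

R. Adamczak, A. Litvak, A. Pajor and N. Tomczak-Jaegermann (2011). Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. *Constructive Approximation* 34.

J. Balogh, R. Morris and W. Samotij (2015). Independent sets in hypergraphs. *Journal of the AMS* 28.

P. Bickel, Y. Ritov and A. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics* 37.

J. Bourgain, S. Dilworth, K. Ford, S. Konyagin and D. Kutzarova (2011). Explicit constructions of RIP matrices and related problems. *Duke Mathematical Journal* 159.

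J. Bourgain and L. Tzafriri (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics* 57.

P. Bühlmann and S. van de Geer (2011). *Statistics for High-Dimensional Data*. Springer.

E. Candès and Y. Plan (2009). Near-ideal model selection by $\ell_1$ minimization. *Annals of Statistics* 37.

Z. Chen and H. Schaeffer (2021). Conditioning of random feature matrices: double descent and generalization error. arXiv:2110.11477.

R. DeVore (2007). Deterministic constructions of compressed sensing matrices. *Journal of Complexity* 23.

D. Donoho and M. Elad (2003). Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *PNAS* 100.

A. Fengler, S. Haghighatshoar, P. Jung and G. Caire (2021). Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver. *IEEE Transactions on Information Theory* 67.

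A. Fengler and P. Jung (2019). On the restricted isometry property of centered self Khatri-Rao products. arXiv:1905.09245.

S. Foucart and H. Rauhut (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

O. Guédon, A. Litvak, A. Pajor and N. Tomczak-Jaegermann (2017). On the interval of fluctuation of the singular values of random matrices. *Journal of the European Mathematical Society* 19.

A. Hashemi, H. Schaeffer, R. Shi, U. Topcu, G. Tran and R. Ward (2023). Generalization bounds for sparse random feature expansions. *Applied and Computational Harmonic Analysis* 62.

S. Kasiviswanathan and M. Rudelson (2018). Restricted eigenvalue from stable rank with applications to sparse linear regression. *COLT*. arXiv:1707.08092.

C. Kümmerle and D. Mixon (2026). Explicit restricted isometries with $k=m^{2/3-o(1)}$. arXiv:2611.14475.

G. Lecué and S. Mendelson (2017). Sparse recovery under weak moment assumptions. *Journal of the European Mathematical Society* 19.

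A. Montanari (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.

R. Oliveira (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields* 166.

P. Raghavendra and N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

M. Rudelson and R. Vershynin (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics* 61.

M. Rudelson and S. Zhou (2013). Reconstruction from anisotropic random measurements. *IEEE Transactions on Information Theory* 59.

D. Russo and J. Zou (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.

D. Saxton and A. Thomason (2015). Hypergraph containers. *Inventiones Mathematicae* 201.

J. Tropp (2008). On the conditioning of random subdictionaries. *Applied and Computational Harmonic Analysis* 25.

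R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

A. Weil (1948). On some exponential sums. *PNAS* 34.

## Appendix A. Additional Preliminaries

**Bernstein's Inequality.** Let $Z$ be a sum of independent centered variables that are bounded by $B$ and have total variance at most $V$. Then $\Pr[|Z|>\sqrt{2Va}+2Ba/3]\le2e^{-a}$ for all $a\ge0$.

**Subgaussian Estimates and Nets.** The following facts are in Chapters 2–4 of Vershynin (2018). Consider independent entries with mean zero, variance one and subgaussian norm at most $K$. Constants may depend on $K$.

- A linear form in the entries with coefficient vector $b$ has subgaussian norm at most $C\|b\|$.
- A vector $g\in\mathbb R^p$ satisfies $\Pr[\,|\|g\|^2/p-1|>a]\le2e^{-ca^2p}$ for $a\in(0,1]$.
- A $p\times q$ matrix has operator norm at most $C(\sqrt p+\sqrt q+a)$ with probability at least $1-2e^{-a^2}$.

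The unit sphere of $\mathbb R^j$ has a $1/2$-net of size at most $5^j$. The norm of any vector is at most twice its largest inner product with a point of such a net.

**Weil's Bound** (Weil, 1948). If $n$ is prime and $P$ is a nonconstant polynomial over $\mathbb Z_n$ of degree at most $D<n$, then $|\sum_{x\in\mathbb Z_n}\exp(2\pi\mathrm iP(x)/n)|\le(D-1)\sqrt n$.

**Proof of Corollary 2.3.** We use the sampling argument of Oliveira (2016) and Lecué and Mendelson (2017). We may assume that $\alpha=\delta+\varepsilon/2$ is less than one. Let $m=1+\lceil32k/\varepsilon\rceil$. Theorem 2.1 applies with accuracy $\varepsilon/2$ and sparsity $\min(m,d)$. On the resulting event, $\langle v,Hv\rangle\ge-\alpha\|v\|^2$ for all $m$-sparse $v$ supported in $\Omega$.

Let $\theta\ne0$ be supported in $\Omega$. Let $v$ be the average of $m$ independent vectors, each equal to $\|\theta\|_1\operatorname{sign}(\theta_i)e_i$ with probability $|\theta_i|/\|\theta\|_1$. Since $H$ has zero diagonal,
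$$\mathbb E\langle v,Hv\rangle=\Big(1-\frac1m\Big)\langle\theta,H\theta\rangle,\qquad\mathbb E\|v\|^2=\Big(1-\frac1m\Big)\|\theta\|^2+\frac{\|\theta\|_1^2}m.$$
It follows that $\|X\theta\|^2\ge(1-\alpha)\|\theta\|^2-\|\theta\|_1^2/(m-1)$. If $\theta\in\mathbb C(S)$ with $|S|\le k$, then $\|\theta\|_1^2\le16k\|\theta\|^2$, and the corollary follows. ∎

## Appendix B. Sharpness of the Conditions

**The Constant $1-\delta$.** Let $n=4^m$, and let $X=[I,W]$, where $W$ is the normalized Walsh–Hadamard matrix indexed by $\mathbb F_2^{2m}$. Then $d=2n$ and $\mu=n^{-1/2}$. Keep each column independently with a fixed probability $\delta$, and let $n\to\infty$.

Let $U$ be a subspace of $\mathbb F_2^{2m}$. Let $A$ be a nonempty subset of a coset of $U$, and let $A'$ be a nonempty subset of $U^\perp$. The submatrix $W_{A,A'}$ has rank one and entries $\pm n^{-1/2}$. So the Gram matrix of the columns $A$ of $I$ and the columns $A'$ of $W$ has smallest eigenvalue
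$$1-\sqrt{|A||A'|/n}. \tag{16}$$

Take $|U|=\sqrt n$, and let $A$ and $A'$ be the kept parts of $U$ and $U^\perp$. Then (16) converges to $1-\delta$ in probability. Thus the constant in Theorem 2.1 is optimal already at $k=2\sqrt n$.

**The Factor $\Gamma$.** In the same example, let $|U|$ be the largest power of two with $\delta^{|U|}\ge n^{-1/2}$. Then $|U|$ is of order $\log n$. With probability tending to one, one of the $n/|U|$ cosets of $U$ is kept entirely. Take this coset as $A$, and let $A'$ be the kept part of $U^\perp$.

Now (16) converges to $1-\sqrt\delta$, which is less than $1-\delta$. So for small fixed $\varepsilon$, the conclusion of Theorem 2.1 fails at some $k=O(n/\log n)$. For this $k$,
$$\mu^2k\log(ed/k)=O(\log\log n/\log n),$$
while $\Gamma$ is of order $\log n$ for fixed $\beta$. Hence $\Gamma$ cannot be replaced in (3) by any quantity that is $o(\Gamma/\log\Gamma)$.

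**No Matching Upper Bound.** Let $P$ be prime and $n=P^2$. Following DeVore (2007), take as columns the normalized indicators of the graphs of all polynomials of degree at most three over $\mathbb F_P$. Then $d=n^2$ and $\mu\le3/\sqrt n$. For fixed $\delta$, Corollary 2.3 gives the RE condition for $k$ of order $n/\log^2n$.

On the other hand, any $kP$ columns include $k$ whose polynomials have the same constant term. These columns share a nonzero row, so their sum has squared norm at least $k^2/\sqrt n$. The largest $k$-sparse eigenvalue of the kept columns is therefore at least $k/\sqrt n$, and RIP fails once $k\gg\sqrt n$.

**Averaged Coherence Does Not Give RE.** Consider the Gaussian product design with $\ell=2$, $k=\lfloor cp^2/\log p\rfloor$ and $N=k^2$. For small $c$ and large $p$, Proposition 3.2 applies. Let $u_1$ and $u_2$ be the unit vectors in the directions of the two factors of the first column, and put $\tau=\frac12\sqrt{\log k}$.

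Each other column satisfies $\langle g_j^{(a)},u_a\rangle>\tau$ for both $a=1,2$ with probability at least $k^{-1/2}$. With probability tending to one there are at least $k-1$ such columns, and we take the first $k-1$ of them.

Condition on the first column and on the selected indices. The selected columns are then independent. Each has mean $\bar\tau^2\,u_1\otimes u_2$ for a common $\bar\tau\ge\tau$, and expected squared norm at most $4p^2$. So their average, divided by $\bar\tau^2$, approximates $u_1\otimes u_2$ with mean squared error at most
$$\frac{4p^2}{(k-1)\tau^4}=O(1/\log p).$$

This gives a $k$-sparse $\theta$ with $\theta_1=1$ for which $\|M\theta\|^2/n\to0$ in probability. The RE parameter thus tends to zero, although the compatibility parameter stays bounded below. In particular, the conclusion of Theorem 2.5 cannot be strengthened to the RE condition with a constant parameter.
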